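\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{On a phase rule for generic singularly perturbed long run average optimal control problems with stable averaged dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the averaged limit of a singularly perturbed optimal control problem, the control at each slow state is a mixture of fast regimes. Carath\'eodory's theorem allows $n+1$ of them, $n$ being the number of slow variables. We study how many are used by long run average optimal solutions. We assume smooth slow dynamics, a contracting averaged system that leaves the slow state set invariant, and a fast subsystem that is either independent of the slow state or smooth and contracting. For a Baire generic running cost of class $C^r$, $r<2$, the optimal solution is unique and, in all dimensions, either uses a single regime at almost every slow state or rests at one slow state and mixes exactly two. The threshold $r=2$ is sharp. The bound for solutions at rest holds in every smoothness class. For generic affine families with $N$ parameters it becomes $(k-1)(k-2)/2\le N$, where $k$ counts mixed regimes with affinely independent slow velocities. We also show that uniqueness of the solution together with absence of mixing is equivalent to the uniqueness hypothesis used in the linear programming construction of average control generating families.
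\end{abstract}

\section{Introduction and preliminaries}\label{S1}

Rapid oscillations of the control can make a singularly perturbed (SP) system perform much better than any quasi-steady regime. The limit problem that accounts for this is the averaged problem. Its control at a slow state $z\in\R^n$ is an occupational measure $\mu$ of the fast subsystem, chosen in a compact convex set $W(z)$ (see \cite{AG}, \cite{G92}, \cite{G04}). Gaitsgory and Rossomakhine \cite{GR} and, for long run average criteria, Gaitsgory, Manic and Rossomakhine \cite{GMR} made this limit a tool for the design of controls. They write the averaged problem as an infinite dimensional linear programming (IDLP) problem. From its approximations they build average control generating (ACG) families, which assign one fast regime to each slow state.

This raises the question of whether optimal solutions really consist of one regime per slow state. An extreme point of $W(z)$ is generated by a single ergodic regime, and we call it a \emph{phase}. Every other point of $W(z)$ is a mixture. As for classical sliding regimes \cite{Gam}, convexity alone shows only that mixtures of $n+1$ phases suffice. The question is present in the first hypothesis of the near optimality theorem of \cite{GMR} (Assumption 5.1(i) for Theorem 5.8), which asks that the averaged IDLP problem have a unique solution. That hypothesis resembles the generic uniqueness of minimizing measures \cite{Ma}, but it is stronger. It holds exactly when the optimal occupational measure is unique and involves no mixing (Proposition \ref{P-equiv}).

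We answer the question for Baire generic running costs of class $C^r$, $r<2$, and in part for smoother ones. The slow dynamics is assumed smooth, and the averaged system contracting on an invariant set. The fast subsystem may be arbitrary if it does not depend on $z$; if it does, it is enough that it be smooth and contracting. Under these assumptions we prove the following.
\begin{itemize}
\item For $r<2$, the optimal solution is generically unique, and it either uses one phase at almost every slow state, or rests at a single slow state and mixes exactly two phases. The dimensions play no role.
\item For $r\ge2$ this dichotomy can fail on an open set of costs.
\item For every $r\le\infty$, an optimal solution at rest generically mixes at most two phases. In a generic affine family with $N$ parameters, $k$ phases with affinely independent slow velocities can coexist at rest only if $(k-1)(k-2)/2\le N$. For $r\ge2$ this bound is attained.
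\end{itemize}
For $r\ge2$ and solutions in motion we obtain only the bound of $n$ phases. Thus the statement ``generically at most two phases'' is proved for all $n$ when $r<2$, and for all $r$ when $n\le2$. We do not know whether it holds in the remaining cases. The other hypotheses of \cite[Theorem 5.8]{GMR}, which include the regularity of the feedback, are not addressed here.

The closest earlier results are of three kinds. Ma\~n\'e \cite{Ma} and Bernard and Contreras \cite{BC} bound the generic number of ergodic minimizing measures, the latter for families. Here the corresponding measure is already unique, and we count the phases inside its conditional measures. Chitour, Jean and Tr\'elat \cite{CJT} use the Goh condition \cite{Goh} and transversality to study optimality of singular trajectories of generic control-affine systems. This needs finitely many smooth vector fields, whereas the phases in $W(z)$ carry no smooth structure. Finally, the Baire category method \cite{Ce}, \cite{DP} produces extremal solutions of differential inclusions. Bressan's dual version \cite{Br} does so by maximizing the velocity in a generic continuous time dependent direction. We borrow the category scheme from these works. Our perturbations, however, are autonomous and must be small in $C^r$ for $r$ arbitrarily close to $2$. The estimate that makes this possible says that, along an optimal trajectory, a mixture can be made to oscillate on the time scale $\tau$ at a mean cost $O(\tau^2\log(1/\tau))$, with no regularity of the optimal control.

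There are six further sections. Section \ref{S2} states the problems and the assumptions. Section \ref{S3} relates mixing to uniqueness in the averaged IDLP problem and to the local behavior of near optimal SP trajectories. The phase rule is stated in Section \ref{S4} (Theorems \ref{T-main}, \ref{T-rest} and \ref{T-motion}), and its sharpness is shown in Section \ref{S5}. Theorems \ref{T-rest} and \ref{T-motion} are proved in Sections \ref{S6} and \ref{S7}.

We close the introduction with conventions and standard facts. For a compact metric space $X$, the set $\cP(X)$ of Borel probability measures carries the weak$^*$ topology. A property is \emph{generic} if it holds on a countable intersection of open dense sets. Pointwise choices that are later integrated are made by the von Neumann selection theorem and modified on a null set so as to be Borel. We use the superposition principle in the following form.

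\smallskip
\noindent\textbf{(S)} \emph{Let $b$ be a bounded Borel vector field and $\nu$ a compactly supported probability measure with $\int\nabla\psi^Tb\,d\nu=0$ for all $\psi\in C^1$. Then there is a stationary random Lipschitz curve $x(t)$, $t\in\R$, such that each $x(t)$ has the law $\nu$ and, almost surely, $x'(t)=b(x(t))$ for almost all $t$.}

\smallskip
\noindent On bounded intervals and without stationarity this is \cite[Theorem 8.2.1]{AGS}. Averaging over time shifts and passing to a limit gives (S). The equation survives the limit because all one-time laws equal $\nu$, and $b$ can be approximated in $L^1(\nu)$ by continuous fields.

\section{Singularly perturbed and averaged problems; standing assumptions}\label{S2}

Consider the SP system
\begin{equation}\label{SP}
\epsilon y'=f(u,y,z),\qquad z'=g(u,y,z),\qquad (u(t),y(t),z(t))\in U\times Y\times Z .
\end{equation}
Here $U$ is a compact metric space, $Y\subset\R^m$ is compact, and $Z\subset\R^n$ is compact and convex with nonempty interior. A function of $(u,y,z)$ is called \emph{smooth} if it is infinitely differentiable in $(y,z)$ and is continuous in $(u,y,z)$ together with all these derivatives. We assume that $f$ is continuous and Lipschitz in $(y,z)$ on bounded sets, and that $g$ is smooth. For a continuous running cost $G$, let $V^*(\epsilon)$ be the infimum of $\liminf_{T\to\infty}T^{-1}\int_0^TG(u,y,z)\,dt$ over the solutions of \eqref{SP}.

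Put
\[
W(z)=\Big\{\mu\in\cP(U\times Y):\ \int\nabla\phi(y)^Tf(u,y,z)\,\mu(du,dy)=0\quad\forall\phi\in C^1\Big\}.
\]
Let $F=\{(\mu,z):z\in Z,\ \mu\in W(z)\}$, which is compact, and write $\tilde h(\mu,z)=\int h(u,y,z)\,\mu(du,dy)$. The \emph{averaged IDLP problem} of \cite{GMR} is
\begin{equation}\label{IDLP}
\min\Big\{\int_F\tilde G\,dp:\ p\in\cP(F),\ \int_F\nabla\psi(z)^T\tilde g(\mu,z)\,dp=0\quad\forall\psi\in C^1\Big\}.
\end{equation}
Define $\Phi(p)\in\cP(U\times Y\times Z)$ by $\int h\,d\Phi(p)=\int\tilde h\,dp$. The feasible set of \eqref{IDLP} is mapped by $\Phi$ onto
\[
\cW=\Big\{\gamma=\mu(z)(du,dy)\,\nu(dz):\ \mu(z)\in W(z)\ \ \nu\text{-a.e.},\ \ \int\nabla\psi^Tg\,d\gamma=0\quad\forall\psi\in C^1\Big\}.
\]
The first condition says that $\int\psi(z)\nabla\phi(y)^Tf\,d\gamma=0$ for all $\phi,\psi$. Hence $\cW$ is compact and convex. The value of \eqref{IDLP} is
\begin{equation}\label{V}
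V(G)=\min_{\gamma\in\cW}\int G\,d\gamma .
\end{equation}
By \cite[Proposition 2.6]{GMR}, $\liminf_{\epsilon\to0}V^*(\epsilon)\ge V(G)$, and $V^*(\epsilon)\to V(G)$ under the conditions stated there. An \emph{optimal solution} will always mean a minimizer in \eqref{V}. Limits of optimal solutions for uniformly convergent costs are optimal for the limit cost.

The next two assumptions are in force throughout the paper.

\begin{Assumption}\label{A1}
There are a nonempty compact convex set $\cM$ of probability measures on some compact metric space, and affine maps $\Theta_z$ of $\cM$ onto $W(z)$, $z\in Z$, with the following property. For every smooth $h$, the function $\bar h(P,z)=\tilde h(\Theta_zP,z)$ and its derivatives in $z$ up to order three are continuous on $\cM\times Z$.
\end{Assumption}

The notation $\bar h$ is also used for continuous $h$, and it is extended linearly to differences of elements of $\cM$. The averaged system becomes
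\begin{equation}\label{AV}
z'(t)=\bar g(P(t),z(t)),\qquad P(t)\in\cM .
\end{equation}
A measurable control together with a solution of \eqref{AV} on $[0,\infty)$ is called a \emph{trajectory}.

\begin{Assumption}\label{A2}
The set $Z$ is forward invariant for \eqref{AV} under all controls. There is a positive definite matrix $A$ such that
\begin{equation}\label{contr}
(\bar g(P,x)-\bar g(P,z))^TA(x-z)\le-|x-z|^2\qquad\forall P\in\cM,\ \ x,z\in Z.
\end{equation}
\end{Assumption}

Thus two solutions with the same control approach each other exponentially in the norm given by $A$.

\begin{Proposition}\label{P-param}
Assumption \ref{A1} holds in each of the following cases.

(i) $f$ does not depend on $z$, and the set $W=W(z)$ is nonempty.

(ii) $f$ is smooth, $Y$ is nonempty and forward invariant for $y'=f(u,y,z)$ for each $z\in Z$, and $(f(u,y,z)-f(u,\hat y,z))^TA_1(y-\hat y)\le-|y-\hat y|^2$ for all $u\in U$, $y,\hat y\in\R^m$, $z\in Z$, with $A_1$ positive definite.
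\end{Proposition}

\begin{proof}
In case (i) take $\cM=W$ and let $\Theta_z$ be the identity.

In case (ii) let $\cM$ consist of the shift invariant probability measures on the compact space of relaxed controls $\mathbf u:\R\to\cP(U)$. The solutions started in $Y$ at time $-S$ converge, as $S\to\infty$, to the unique solution $y(s;\mathbf u,z)$ that lies in $Y$ for all $s\in\R$. Their derivatives in $z$ satisfy exponentially stable linear equations whose forcing terms involve only derivatives of lower order. By induction they converge as well, uniformly in $(\mathbf u,z)$ and $s\in[0,1]$. Therefore the formula
\[
\bar h(P,z)=\int\!\!\int_0^1\!\!\int_Uh\big(u,y(s;\mathbf u,z),z\big)\,\mathbf u_s(du)\,ds\,P(d\mathbf u)
\]
defines $\Theta_z$ with the required regularity. Shift invariance gives $\Theta_zP\in W(z)$. Conversely, let $\mu=\mu(du|y)\mu_1(dy)\in W(z)$. Apply (S) to $\mu_1$ and the field $\int f(u,y,z)\mu(du|y)$. The law $P$ of $\mathbf u_s=\mu(\cdot|y(s))$ satisfies $\Theta_zP=\mu$.
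\end{proof}

In case (i), inequality \eqref{contr} is the stability condition of \cite[Assumption 6.2(ii)]{GMR}. When it holds on $\R^n$, any large enough ellipsoid $\{z^TAz\le R\}$ can serve as $Z$.

The measures $T^{-1}\int_0^T\Theta_{z(t)}P(t)\otimes\delta_{z(t)}\,dt$ of trajectories accumulate in $\cW$ as $T\to\infty$. Hence, for every trajectory and every continuous $G$,
\begin{equation}\label{lower}
V(G)\le\liminf_{T\to\infty}\frac1T\int_0^T\bar G(P(t),z(t))\,dt .
\end{equation}

\begin{Lemma}\label{L-dual}
Let $\bar G$ be Lipschitz in $z$, uniformly in $P$. There is a Lipschitz function $\zeta$ on $Z$ such that, along every trajectory,
\begin{equation}\label{dual}
\zeta(z(t_0))\le\int_{t_0}^{t_1}\big(\bar G(P(t),z(t))-V(G)\big)\,dt+\zeta(z(t_1)),\qquad 0\le t_0<t_1 .
\end{equation}
Let $\mu(z)\nu(dz)$ be optimal, let $\Theta_zP(z)=\mu(z)$, and let $z(\cdot)$ be given by (S) for $\nu$ and the field $\bar g(P(z),z)$. Then almost every trajectory $(P(z(\cdot)),z(\cdot))$ is \emph{calibrated}, that is, gives equality in \eqref{dual} for all $t_0<t_1$.
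\end{Lemma}

\begin{proof}
By \eqref{contr}, the discounted value functions $v_\lambda$ of \eqref{AV} are Lipschitz uniformly in the discount rate $\lambda$. Along a sequence $\lambda\to0$, $\lambda v_\lambda$ tends to a constant $\theta$ and $v_\lambda-\min v_\lambda$ tends uniformly to a Lipschitz function $\zeta$. Dynamic programming gives
\[
\zeta(x)=\inf\Big\{\int_0^T(\bar G-\theta)\,dt+\zeta(z(T)):\ z(0)=x\Big\}.
\]
So there are trajectories with mean cost $\theta+O(1/T)$ on $[0,T]$. Hence $V(G)\le\theta$, and \eqref{dual} follows. For the random trajectory, both sides of \eqref{dual} have the same expectation. Equality therefore holds almost surely for rational $t_0,t_1$, and then for all $t_0,t_1$ by continuity.
\end{proof}

\section{Pure solutions and uniqueness in the averaged IDLP problem}\label{S3}

\begin{Definition}
A \emph{phase} at $z$ is an extreme point of $W(z)$. A measure $\mu(z)\nu(dz)\in\cW$ is \emph{pure} if $\mu(z)$ is a phase for $\nu$-almost all $z$. A \emph{steady state} is a pair $(\mu,z_0)\in F$ with $\tilde g(\mu,z_0)=0$. It is identified with $\mu\otimes\delta_{z_0}\in\cW$.
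\end{Definition}

In a steady state only the slow variable is at rest. To see that a phase $\mu$ is a single regime, apply (S) to the fast system as in the proof of Proposition \ref{P-param}. By Birkhoff's theorem, almost every path generates an occupational measure in $W(z)$. The mean of these measures is $\mu$, so they equal $\mu$ almost surely. Thus $\mu$ is generated by one fast trajectory, with a possibly relaxed control, that stays in the projection of the support of $\mu$.

Let $D(\mu,z)$ be the linear space of signed measures $\sigma$ such that $\mu\pm t\sigma\in W(z)$ for some $t>0$. The set $(\mu+D(\mu,z))\cap W(z)$ is the smallest face of $W(z)$ containing $\mu$. By Carath\'eodory's theorem,
\begin{equation}\label{Car}
\dim D(\mu,z)=j<\infty\quad\Longrightarrow\quad\mu\text{ is a convex combination of at most }j+1\text{ phases}.
\end{equation}

\begin{Proposition}\label{P-struct}
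Let the optimal solution $\gamma=\mu(z)\nu(dz)$ be unique. Then one of the following holds.

(i) $\gamma$ is a steady state $(\mu,z_0)$, and $\tilde g(\cdot,z_0)$ is injective on $D(\mu,z_0)$.

(ii) For $\nu$-almost all $z$, $\tilde g(\mu(z),z)\ne0$ and $\dim D(\mu(z),z)\le n-1$.
\end{Proposition}

\begin{proof}
Being the unique minimizer, $\gamma$ is an extreme point of $\cW$. Let $Z_0=\{z:\tilde g(\mu(z),z)=0\}$. For a Borel set $Z_1\subset Z_0$, the restrictions of $\gamma$ to $\{z\in Z_1\}$ and to its complement are multiples of elements of $\cW$. Hence $\nu(Z_1)\in\{0,1\}$. If $\nu(Z_0)>0$, it follows that $\gamma$ is a steady state $(\mu,z_0)$. A nonzero $\sigma\in D(\mu,z_0)$ with $\tilde g(\sigma,z_0)=0$ would give steady states $(\mu\pm t\sigma,z_0)$, contrary to extremality.

Let $\nu(Z_0)=0$, and suppose that $\dim D(\mu(z),z)\ge n$ on a set of positive measure. On this set choose $\sigma(z)\ne0$ and $|\lambda(z)|\le1/2$ with $\mu\pm2\sigma\in W(z)$ and $\tilde g(\sigma,z)=\lambda\tilde g(\mu,z)$. Put $\sigma=0$, $\lambda=0$ elsewhere. The measures $((1\mp\lambda)\mu\pm\sigma)\,\nu(dz)$ are positive multiples of elements of $\cW$ other than $\gamma$, and their half-sum is $\gamma$. This contradicts extremality.
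\end{proof}

\begin{Proposition}\label{P-equiv}
The averaged IDLP problem \eqref{IDLP} has a unique minimizer if and only if the optimal solution $\mu(z)\nu(dz)$ is unique and pure. The minimizer is then $p^*=\delta_{\mu(z)}(d\mu)\,\nu(dz)$.
\end{Proposition}

\begin{proof}
A measure $p\in\cP(F)$ solves \eqref{IDLP} exactly when $\Phi(p)$ is an optimal solution. The equality $\Phi(p)=\mu(z)\nu(dz)$ means that $p$ has the marginal $\nu$ and that its conditional measure on $W(z)$ has the barycenter $\mu(z)$. An extreme point is the barycenter of its Dirac measure only. If $\mu(z)$ is not extreme on a set of positive measure, then $\delta_{\mu(z)}$ can be replaced there by $\frac12(\delta_{\mu(z)+\sigma(z)}+\delta_{\mu(z)-\sigma(z)})$ with $\sigma(z)\ne0$.
\end{proof}

Purity also gives a converse to the ACG construction: the local statistics of every asymptotically optimal control are then determined by the slow state.

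\begin{Corollary}\label{C-local}
Let the optimal solution be unique and pure. Let $\epsilon_j\to0$, $T_j\to\infty$, $\Delta_j\to0$ and $\Delta_j/\epsilon_j\to\infty$. Let $(u_j,y_j,z_j)$ be solutions of \eqref{SP} with $\epsilon=\epsilon_j$ whose mean costs on $[0,T_j]$ tend to $V(G)$. Denote by $\mu_j(t)$ the occupational measure of $(u_j,y_j)$ on $[t,t+\Delta_j]$. Then the law of $(\mu_j(t),z_j(t))$, for $t$ uniformly distributed in $[0,T_j]$, converges to $p^*$.
\end{Corollary}

\begin{proof}
Every limit point $p$ of these laws is concentrated on $F$, since $\int\nabla\phi(y)^Tf(u,y,z_j(t))\,d\mu_j(t)=O(\epsilon_j/\Delta_j+\Delta_j)$. The measure $\Phi(p)$ is a limit point of the occupational measures of $(u_j,y_j,z_j)$ on $[0,T_j]$. So it lies in $\cW$ and is optimal, and $p=p^*$.
\end{proof}

\section{The phase rule}\label{S4}

Fix a closed ball $\mathbb B\supset Y\times Z$. For $0\le r<\infty$, let $\cC^r$ be the completion of the smooth functions on $U\times\mathbb B$ in the norm $\|G\|_r=\sup_u\|G(u,\cdot,\cdot)\|_{C^r(\mathbb B)}$. For integer $r$ it consists of all costs with continuous derivatives in $(y,z)$ up to order $r$. For other $r$ it is a little H\"older space. Let $\cC^\infty$ be the Fr\'echet space of smooth functions.

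\begin{Theorem}\label{T-main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0\le r\le\infty$. For generic $G\in\cC^r$ the optimal solution $\gamma=\mu(z)\nu(dz)$ is unique and has the following properties.

(i) If $\gamma$ is a steady state, then it is a convex combination of at most two phases.

(ii) If $\gamma$ is not a steady state and $r<2$, then $\gamma$ is pure.

(iii) If $\gamma$ is not a steady state and $r\ge2$, then $\mu(z)$ is a convex combination of at most $n$ phases for $\nu$-almost all $z$.
\end{Theorem}

The theorem follows from the three statements below. The first is Ma\~n\'e's genericity lemma \cite{Ma} in the present setting.

\begin{Lemma}\label{L-Mane}
For generic $G\in\cC^r$ the optimal solution is unique. Smooth costs with a unique optimal solution are dense in $\cC^r$.
\end{Lemma}

\begin{proof}
Take a sequence of smooth functions $h_i$ dense in $C(U\times Y\times Z)$. The set of costs for which $\int h_i\,d\gamma$ varies by less than $1/j$ over the optimal solutions is open. It is dense, since it contains $G+sh_i$ whenever the concave function $s\mapsto V(G+sh_i)$ is differentiable at $s$. Intersect these sets over $i$ and $j$. The second claim follows from the case $r=\infty$.
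\end{proof}

We say that a steady state $(\mu,z_0)$ \emph{mixes $k$ independent regimes} if $\mu$ is a convex combination, with positive weights, of $\mu_1,\dots,\mu_k\in W(z_0)$ whose velocities $\tilde g(\mu_i,z_0)$ are affinely independent.

\begin{Theorem}\label{T-rest}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $h_1,\dots,h_N$, $N\ge0$, be smooth. Consider the following property of $G$: if a steady state mixing $k$ independent regimes is optimal for $G+\sum\theta_ih_i$ for some $\theta\in\R^N$, then
\begin{equation}\label{rule}
\frac{(k-1)(k-2)}2\le N .
\end{equation}
This property is generic in $\cC^r$ for every $0\le r\le\infty$. Moreover, for every smooth $G$ it holds for $G+g(u,y,z)^T\Omega z$ for Lebesgue almost every antisymmetric matrix $\Omega$.
\end{Theorem}

\begin{proof}
See Section \ref{S6}.
\end{proof}

\begin{Theorem}\label{T-motion}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0\le r<2$. For generic $G\in\cC^r$ and every optimal solution $\mu(z)\nu(dz)$, the measure $\mu(z)$ is a phase for $\nu$-almost all $z$ with $\tilde g(\mu(z),z)\ne0$.
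\end{Theorem}

\begin{proof}
See Section \ref{S7}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
Take $G$ generic in the sense of Lemma \ref{L-Mane}, of Theorem \ref{T-rest} with $N=0$, and, if $r<2$, of Theorem \ref{T-motion}. Suppose that case (i) of Proposition \ref{P-struct} occurs. If $D(\mu,z_0)$ contained linearly independent $\sigma_1,\sigma_2$, then $\mu+t\sigma_1$, $\mu+t\sigma_2$ and $\mu-t\sigma_1-t\sigma_2$ would be three independent regimes for small $t>0$. This violates \eqref{rule}. So $\dim D(\mu,z_0)\le1$, and \eqref{Car} gives (i). In case (ii) of Proposition \ref{P-struct}, Theorem \ref{T-motion} gives (ii), and \eqref{Car} gives (iii).
\end{proof}

\begin{Corollary}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $r<2$. In the open subset of $\cC^r$ where no steady state is optimal, problem \eqref{IDLP} generically has a unique minimizer, and Corollary \ref{C-local} applies.
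\end{Corollary}

\begin{Remark}
If $Y$ is a point and $f=0$, then $W=\cP(U)$ and the phases are the ordinary control values. Theorem \ref{T-main} then concerns relaxed controls of a smooth contracting system $z'=g(u,z)$, with no convexity assumed. For generic $G\in\cC^r$, $r<2$, the optimal solution either has the form $\delta_{u(z)}(du)\,\nu(dz)$ with an ordinary feedback $u(z)$, or is an equilibrium held by chattering between two control values.
\end{Remark}

\begin{Remark}
Assumption \ref{A2} cannot simply be omitted. Let $z_1'=u_1$, $z_2'=u_2$, $z_3'=z_1^2+z_2^2$, where $U$ is the set of vertices of a triangle around the origin and $Z$ is the unit ball. Every element of $\cW$ has $z_1=z_2=0$ and mean control zero at almost every $z$. So it mixes three phases, whatever the cost.
\end{Remark}

\section{Sharpness of the phase rule}\label{S5}

\begin{Proposition}
For each $k\ge2$ there are a system satisfying our assumptions and $N=(k-1)(k-2)/2$ smooth functions $h_i$ with the following property. For all $G$ in a nonempty open subset of $\cC^2$, some cost $G+\sum\theta_ih_i$ has an optimal steady state mixing $k$ independent regimes. For $k=2$ the subset can be taken open in $\cC^0$.
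\end{Proposition}

\begin{proof}
Let $n=k-1$, let $Z$ be a simplex with $0$ in its interior, and let $U$ be its set of vertices. Take $Y=\{0\}$, $f=0$ and $g=u-z$. Costs close to $|z|^2$ have the form $|z|^2+G_0(z)+u^TG_1(z)$ with $G_0,G_1$ small. Add to them $u^T\theta z$, where $\theta$ runs through the antisymmetric matrices. The result is
\[
E(z)+g^T(G_1(z)+\theta z),\qquad E(z)=|z|^2+G_0(z)+z^TG_1(z).
\]
If $G_0,G_1$ are small in $C^2$, then $E(z)\ge E(z_0)+\frac12|z-z_0|^2$ for some $z_0$ near $0$. Choose $\theta$ so that $\theta+DG_1(z_0)$ is symmetric. Then $G_1+\theta z$ differs from a gradient by at most a small multiple of $|z-z_0|^2$. Hence every element of $\cW$ costs at least $E(z_0)$. This value is attained by the steady state at $z_0$, which uses all $k$ vertices.

If $n=1$, every element of $\cW$ has $\tilde g(\mu(z),z)=0$ almost everywhere and costs $\int E\,d\nu$. Smallness of $G_0,G_1$ in $C^0$ then suffices to keep the minimizers of $E$ inside $Z$.
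\end{proof}

The second example shows that Theorem \ref{T-motion} fails for $r\ge2$. Consider
\begin{equation}\label{ex}
\epsilon y'=u-y,\qquad z_1'=z_2,\qquad z_2'=-z_1-z_2+y,
\end{equation}
with $U=\{-1,1\}$, $Y=[-1,1]$, and $Z$ a large invariant ellipsoid. Both standing assumptions hold. Let
\[
G=1-uy+\big(|z|^2-\tfrac14\big)^2-\kappa z_2^2+h(u,y,z),\qquad\|h\|_2<\kappa^2 .
\]

\begin{Proposition}
For small $\kappa>0$ and every such $h$, no optimal solution is pure and none is a steady state. In particular, \eqref{IDLP} has more than one minimizer on a nonempty open subset of $\cC^r$, $r\ge2$, where no steady state is optimal.
\end{Proposition}

\begin{proof}
For $\mu\in W$ one has $\int u\,d\mu=\int y\,d\mu=:v$. The image of $\mu$ under $(u,y)\mapsto(u,u)$ is
\[
\mu_v=\tfrac{1+v}2\,\delta_{(1,1)}+\tfrac{1-v}2\,\delta_{(-1,-1)}\in W .
\]
It has the same slow velocity as $\mu$. Since $1-uy=|u-y|$, it has a strictly smaller cost unless $\mu=\mu_v$. So optimal solutions use only the measures $\mu_v$. Their cost is $G_0(z)+vG_1(z)$, where $G_0\to(|z|^2-\frac14)^2$ and $G_1\to0$ in $C^2$ as $\kappa\to0$.

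Compare an optimal solution with the trajectory $z=\frac12(\sin t,\cos t)$, $v=z_2$. This gives
\[
V:=V(G)=O(\kappa),\qquad\int\big(|z|^2-\tfrac14\big)^2d\nu=O(\kappa),\qquad\int z_2^2\,d\nu\ge\tfrac18-2\kappa .
\]
The last inequality excludes steady states. The random paths of Lemma \ref{L-dual} are uniformly Lipschitz. Hence, with probability bounded away from zero, a path is calibrated, has $|z_2(0)|\ge1/4$, and stays within $o(1)$ of the circle $|z|=1/2$ on $[0,1]$ as $\kappa\to0$. Fix such a path. Suppose that $z_2(0)\ge1/4$, the other case being symmetric. An initial arc of the path is a graph $z_2=\phi(z_1)\ge1/5$ over an interval whose length does not depend on $\kappa$.

A Lipschitz graph of this kind corresponds to the control $v=\phi\phi'+z_1+\phi$. Along it,
\[
\int(G_0-V+vG_1)\,dt=\int\frac{G_0-V+(z_1+z_2)G_1}{z_2}\,dz_1+G_1\,dz_2 .
\]
By Green's formula, these integrals for two graphs $\phi,\hat\phi$ with common endpoints differ by $\int\int_{\hat\phi}^{\phi}B\,dz_2\,dz_1$, where
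\[
B=\frac{\partial}{\partial z_2}\,\frac{G_0-V+(z_1+z_2)G_1}{z_2}-\frac{\partial G_1}{\partial z_1}.
\]
As $\kappa\to0$, $B$ converges in $C^1$ on $Z\cap\{z_2\ge1/10\}$. The limit vanishes on the circle, and its $z_2$-derivative there is $8z_2>0$. Thus, in a fixed tube around the arc of the circle, $B$ has the sign of $z_2-\phi_0(z_1)$, where $\phi_0$ is $C^1$-close to the circle.

We finish with the most rapid approach argument \cite{SS}. Let $J$ be the middle third of the interval, and put $\phi_\pm=\phi_0\pm\eta\,\mathrm{dist}(z_1,J)$. For a fixed small $\eta$ and all small $\kappa$, the graphs of $\phi_\pm$ lie in the tube, have $|v|<1$, and enclose the endpoints of $\phi$. The function $\hat\phi=\max(\phi_-,\min(\phi,\phi_+))$ therefore gives a trajectory with the same endpoints. It lies between $\phi$ and $\phi_0$, so it is strictly cheaper unless $\hat\phi=\phi$. The path is calibrated, hence $\hat\phi=\phi$. So $\phi=\phi_0$ and $|v|<1$ on $J$. By stationarity, $|v|<1$ on a set of positive $\nu$-measure, and there $\mu_v$ is not a phase.
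\end{proof}

\section{Proof of Theorem \ref{T-rest}}\label{S6}

We begin with the classical increment formula, which is also used in Section \ref{S7}. For smooth $h$, let $\|h\|_*$ be the maximum on $\cM\times Z$ of $|\bar h|$ and of the norms of its $z$-derivatives up to order three. Fix a trajectory $(P(\cdot),z(\cdot))$. Let $z(s;t,x)$ be the solution with the control $P(\cdot)$ that equals $x$ at time $t$. For $x\in Z$ and $d\in\cM-\cM$, put
\begin{align*}
\Psi(t,x)&=\int_t^\infty\big[\bar h(P(s),z(s;t,x))-\bar h(P(s),z(s))\big]\,ds,\\
H(t,d,x)&=\bar h(d,x)+\nabla_x\Psi(t,x)^T\bar g(d,x).
\end{align*}
Note that $\Psi(t,z(t))=0$.

\begin{Lemma}\label{L-incr}
The function $\Psi$ with its $x$-derivatives up to order three, and the function $H$ with its $x$-derivatives up to order two, are bounded by $C\|h\|_*$, where $C$ depends only on the system. For every trajectory $(\hat P,\hat z)$ with $\hat z(0)=z(0)$,
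\begin{equation}\label{incr}
\int_0^T\big[\bar h(\hat P,\hat z)-\bar h(P,z)\big]\,dt=\int_0^TH(t,\hat P-P,\hat z)\,dt-\Psi(T,\hat z(T)).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{contr}, $\xi^TA\,D_z\bar g\,\xi\le-|\xi|^2$. Hence the first $x$-derivative of $z(s;t,x)$ decays exponentially in $s-t$. The second and third derivatives solve the same linear equation with forcing terms that are products of lower derivatives, so they also decay exponentially. This gives the bounds. By the definition of $\Psi$, for almost all $t$,
\[
\frac d{dt}\Psi(t,\hat z)=\bar h(P,z)-\bar h(P,\hat z)+\nabla_x\Psi(t,\hat z)^T\bar g(\hat P-P,\hat z).
\]
Integration yields \eqref{incr}.
\end{proof}

Call $(P,z_0,d_1,\dots,d_{k-1})$ a \emph{configuration} if $\bar g(P,z_0)=0$, $P\pm d_i\in\cM$, and the vectors $b_i=\bar g(d_i,z_0)$ are linearly independent. Every steady state mixing $k$ independent regimes is of the form $(\Theta_{z_0}P,z_0)$ for some configuration. Indeed, write $\mu_i=\Theta_{z_0}P_i$, let $P$ be the corresponding convex combination, and let $d_i$ be a small multiple of $P_i-P_k$.

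For the constant trajectory $(P,z_0)$ the functions $\Psi$ and $H$ do not depend on $t$. Define an antisymmetric matrix, linear in $h$, by
\[
B_{ij}(h)=\nabla_xH(d_i,z_0)^Tb_j-\nabla_xH(d_j,z_0)^Tb_i .
\]
The next lemma is a quantitative form of the Goh condition \cite{Goh}.

\begin{Lemma}\label{L-loop}
There is $c>0$, depending only on the system, such that for every configuration and every smooth $h$,
\begin{equation}\label{loop}
V(h)\le\bar h(P,z_0)-\frac{c\,|B(h)|^2}{1+\|h\|_*}.
\end{equation}
Moreover, $B_{ij}(g^T\Omega z)=2b_i^T\Omega b_j$ for antisymmetric $\Omega$.
\end{Lemma}

\begin{proof}
For $\tau>0$ apply the control $\hat P=P+\frac12\cos(t/\tau)d_i\pm\frac12\sin(t/\tau)d_j$, starting from $z_0$. Write
\[
\hat z(t)=z_0+\tfrac\tau2\big(\sin(t/\tau)\,b_i\mp\cos(t/\tau)\,b_j\big)+\rho(t).
\]
Then $\rho(0)=O(\tau)$ and $\rho'=\bar g(\hat P,\hat z)-\bar g(\hat P,z_0)$. By \eqref{contr},
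\[
\rho^TA\rho'\le-|\hat z-z_0|^2+C\tau|\hat z-z_0| .
\]
Hence $\rho=O(\tau)$, and then $\rho'=O(\tau)$, uniformly in $t$. Expand $H$ in \eqref{incr} to first order at $z_0$. The zero order terms have mean zero, and the terms containing $\rho$ have mean $O(\tau^2)$ after an integration by parts. The mean cost is therefore $\bar h(P,z_0)\mp\frac\tau8B_{ij}(h)+O(\tau^2\|h\|_*)$. Using \eqref{lower} and optimizing the sign, $\tau$, $i$ and $j$, we get \eqref{loop}.

For $h=g^T\Omega z$ we have $H(d,x)=\bar g(d,x)^T(\Omega x+\nabla\Psi(x))$, and the definition of $\Psi$ gives $\bar g(P,x)^T(\Omega x+\nabla\Psi(x))\equiv0$. Differentiate this identity at $z_0$. As $D_z\bar g(P,z_0)$ is invertible, $\Omega z_0+\nabla\Psi(z_0)=0$. Therefore $\nabla_xH(d_i,z_0)^Tb_j=b_i^T(\Omega+D^2\Psi(z_0))b_j$, and the symmetric part cancels in $B_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-rest}]
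Fix $k\le n+1$ with $s:=(k-1)(k-2)/2>N$. Let $G$ be smooth, and put $G_{\Omega,\theta}=G+g^T\Omega z+\sum\theta_ih_i$. The term $g^T\Omega z$ has mean zero in every steady state, but it changes $B$.

Take two pairs $(\Omega_0,\theta_0)$, $(\Omega_1,\theta_1)$ in a fixed bounded set, each having an optimal steady state with a configuration. For $j=0,1$, let $\Gamma_j\in\R$ and $e_j\in\R^N$ be the means of $G$ and of $(h_1,\dots,h_N)$ in these steady states. Let $B$ and $b_i$ refer to the configuration with index $0$, and let $\Delta$ denote the difference between the indices $1$ and $0$. By \eqref{loop} and optimality, $B(G_{\Omega_0,\theta_0})=0$ and
\[
\Gamma_0+\theta_0^Te_0\le\Gamma_1+\theta_0^Te_1,\qquad
\Gamma_1+\theta_1^Te_1\le\Gamma_0+\theta_1^Te_0-c'\,|B(G_{\Omega_1,\theta_1}-G_{\Omega_0,\theta_0})|^2,
\]
with $c'>0$ depending on the bounded set. Adding these gives $\Delta\theta^T\Delta e\le-c'|B(G_{\Omega_1,\theta_1}-G_{\Omega_0,\theta_0})|^2$. In Minty's coordinate $w=\theta-e$ \cite{Mi}, this implies
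\[
|\Delta w|^2\ge|\Delta\theta|^2+2c'\,|B(G_{\Omega_1,\theta_1}-G_{\Omega_0,\theta_0})|^2 .
\]
Since $|B(h_i)|\le C\|h_i\|_*$, Lemma \ref{L-loop} yields
\begin{equation}\label{cone}
|b_i^T\Delta\Omega\,b_j|\le C|\Delta w|\qquad\text{for all }i,j,
\end{equation}
with $C$ independent of the configurations.

Fix linearly independent vectors $b_1^0,\dots,b_{k-1}^0$. The linear map $\Pi\Omega=((b_i^0)^T\Omega b_j^0)_{i<j}$ has rank $s$. Let $\Omega'$ be the orthogonal projection of $\Omega$ on $\ker\Pi$. Consider only configurations with $(b_i)$ in a small enough neighborhood of $(b_i^0)$. For them \eqref{cone} gives $|\Delta\Omega|\le C(|\Delta w|+|\Delta\Omega'|)$. The corresponding matrices $\Omega$ thus form a Lipschitz image of a subset of $\R^N\times\ker\Pi$. This image has Lebesgue measure zero because $N<s$. Countably many neighborhoods and bounded sets cover all cases, and the statement about almost every $\Omega$ follows.

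For $R=1,2,\dots$, consider the set of $G\in\cC^r$ such that, for some $|\theta|\le R$, the cost $G+\sum\theta_ih_i$ has an optimal steady state with a configuration satisfying $\det(b_i^Tb_j)\ge1/R$. This set is closed by compactness. It has empty interior by the statement just proved, since smooth costs are dense and $g^T\Omega z\to0$ in $\cC^r$ as $\Omega\to0$. The complement of the union of these sets over $R$ and $k$ is the required generic set.
\end{proof}

\section{Proof of Theorem \ref{T-motion}}\label{S7}

A perturbation of the cost that oscillates on the scale $\tau$ and is small in $\cC^r$ can have an amplitude close to $\tau^r$. We show that a moving mixture can follow such an oscillation at a price $O(\tau^2\log(1/\tau))$. For $r<2$ this is profitable, and it raises a bounded functional of the optimal solution by a fixed amount. Hence mixing in motion cannot persist on an open set.

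The price is controlled by the following lemma on nonnegative second variations with merely measurable coefficients. Its proof uses Willems' required supply \cite{Wi}, with $\log\det$ as a budget in the manner familiar from recursive least squares \cite{LW}.

\begin{Lemma}\label{L-key}
Let $b,c:[0,1]\to\R^n$ be measurable and bounded by $L\ge1$. Suppose that
\[
Q(\beta):=\int_0^1\beta(t)\,c(t)^T\!\int_0^t\beta(s)\,b(s)\,ds\,dt\ \ge\ 0\qquad\forall\beta\in L^2[0,1].
\]
Divide $[0,1]$ into intervals $I_j$ of equal length $\tau\le1/2$. Let $\beta_j$ vanish outside $I_j$, with $|\beta_j|\le1$ and $\int\beta_jb\,dt=0$. Then
\[
\sum_jQ(\beta_j)\le C(n,L)\,\tau^2\log(1/\tau).
\]
\end{Lemma}

\begin{proof}
Write $\|\beta\|$ for the $L^2$ norm. For $t\in[0,1]$ and $x\in\R^n$ let
\[
R_t(x)=\inf\Big\{L^2\tau^{-2}|\xi(0)|^2+\int_0^t(\beta c^T\xi+\tau^2\beta^2)\,ds:\ \ \xi'=\beta b,\ \ \xi(t)=x\Big\},
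\]
where $\beta\in L^2[0,t]$ is extended by zero. We have $\int\beta c^T\xi\,ds=\xi(0)^T\int\beta c\,ds+Q(\beta)\ge-L|\xi(0)|\,\|\beta\|$. So the minimized expression is at least $\frac12(L^2\tau^{-2}|\xi(0)|^2+\tau^2\|\beta\|^2)$. Hence $R_t$ is a quadratic form, which we identify with its matrix. It is nonincreasing in $t$, and
\[
\frac{\tau^2}{4L^2}|x|^2\le R_t(x)\le\frac{L^2}{\tau^2}|x|^2 .
\]
Denote by $R^-$ and $R^+$ the forms at the left and right ends of $I_j$. Let $\lambda_j\ge0$ be the least number with $R^-\le(1+\lambda_j)R^+$. Then $1+\lambda_j\le\det R^-/\det R^+$, so that
\begin{equation}\label{budget}
\sum_j\log(1+\lambda_j)\le n\log(4L^4\tau^{-4}).
\end{equation}

Fix $j$. For $\beta$ supported in $I_j$ with $|\beta|\le1$, put $\eta(t)=\int_0^t\beta b\,ds$, $e=c-2R^+b$, and
\begin{equation}\label{defD}
S(\beta)=Q(\beta)+\tau^2\|\beta\|^2-R^+(\eta(1))=\int_{I_j}\beta\,e^T\eta\,dt+\tau^2\|\beta\|^2 .
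\end{equation}
Continuing a path that ends at $x$ with the control $\beta$ gives
\[
R^+(x+\eta(1))\le R^-(x)+x^T\!\int\beta c\,dt+Q(\beta)+\tau^2\|\beta\|^2 .
\]
Equivalently,
\begin{equation}\label{diss}
(R^--R^+)(x)+x^T\!\int\beta e\,dt+S(\beta)\ge0\qquad\forall x\in\R^n .
\end{equation}
Taking $x=0$ gives $R^+(\eta(1))\le Q(\beta)+\tau^3\le2L^2\tau^2$. Applied to the functions $\beta1_{[0,t]}$, this shows that $R^+(\eta(t))\le2L^2\tau^2$ for all $t$.

Let $S^*$ be the supremum of $S(\beta)$ over all such $\beta$. Let $R^+(x)=1$. Apply \eqref{diss} to the multiples of $x$, with $\beta=\mathrm{sign}(x^Te)$ on $I_j$. The discriminant inequality gives
\[
\int_{I_j}|x^Te|\,dt\le2\sqrt{\lambda_jS^*}.
\]
Now expand $\eta(t)$ in \eqref{defD} in an $R^+$-orthonormal basis. We obtain $S^*\le2\sqrt2\,nL\tau\sqrt{\lambda_jS^*}+\tau^3$, and therefore $S^*\le8n^2L^2\tau^2\lambda_j+2\tau^3$.

For $\beta=\beta_j$ we have $\eta(1)=0$, so $Q(\beta_j)\le S^*$. Also $Q(\beta_j)\le L^2\tau^2$. Since $\min(\lambda,1)\le2\log(1+\lambda)$, it follows that
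\[
Q(\beta_j)\le16n^2L^2\tau^2\log(1+\lambda_j)+2\tau^3 .
\]
Sum over $j$ and use \eqref{budget}.
\end{proof}

Next we introduce a measure of mixing in motion. Fix a smooth function $a(u,y)$ with $|a|\le1$ on $U\times Y$, a unit vector $\ell\in\R^n$, and a continuous function $\varphi:Z\to[0,1]$. On $F$ define
\[
\pi(\mu,z)=\max\Big\{\int a\,d\sigma:\ \mu\pm\sigma\in W(z)\Big\}\in[0,1],\qquad
q(\mu,z)=\min\{\pi(\mu,z),\ \ell^T\tilde g(\mu,z)\}.
\]
For $\gamma=\mu(z)\nu(dz)\in\cW$ put $\alpha_\gamma(z)=\int a\,d\mu(z)$ and
\[
\mathcal I(\gamma)=\int\varphi(z)\,q(\mu(z),z)\,\nu(dz),\qquad
\mathcal J(\gamma)=\int\alpha_\gamma^2\,d\nu\in[0,1].
\]
For every continuous function $\omega(z)$,
\begin{equation}\label{energy}
\mathcal J(\gamma)=\int(2a\omega-\omega^2)\,d\gamma+\int(\alpha_\gamma-\omega)^2\,d\nu .
\end{equation}

\begin{Lemma}\label{L-semi}
On $\cW$, the functional $\mathcal I$ is upper semicontinuous and $\mathcal J$ is lower semicontinuous.
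\end{Lemma}

\begin{proof}
The function $q$ is bounded, upper semicontinuous on $F$, and concave in $\mu$. Let $\gamma_j\to\gamma$. Along a subsequence realizing $\limsup\mathcal I(\gamma_j)$, the measures $\delta_{\mu_j(z)}(d\mu)\,\nu_j(dz)$ converge to some $p\in\cP(F)$ with $\Phi(p)=\gamma$. Then $\limsup\mathcal I(\gamma_j)\le\int\varphi q\,dp\le\mathcal I(\gamma)$, the last step by Jensen's inequality. By \eqref{energy}, $\mathcal J$ is the supremum over $\omega$ of the continuous functionals $\int(2a\omega-\omega^2)\,d\gamma$.
\end{proof}

\begin{Lemma}\label{L-jump}
Let $r<2$ and $\delta\in(0,1]$. There is $\kappa>0$, depending only on $\delta$ and the system, with the following property. Let $G$ be smooth with a unique optimal solution $\gamma$, and let $\mathcal I(\gamma)\ge\delta$. Then there are costs $G_\tau$, $\tau=\frac12,\frac13,\dots$, tending to $G$ in $\cC^r$, such that any optimal solutions $\gamma_\tau$ for $G_\tau$ satisfy
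\[
\liminf_{\tau\to0}\mathcal J(\gamma_\tau)\ge\mathcal J(\gamma)+\tfrac34\kappa^2 .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: the second variation.} Write $\gamma=\mu(z)\nu(dz)$. As $\Theta_z$ is onto, we can choose $P(z)$ and $d(z)$ such that
\[
P(z)\pm d(z)\in\cM,\qquad\Theta_zP(z)=\mu(z),\qquad\bar a(d(z),z)=\pi(\mu(z),z).
\]
Let $z(\cdot)$ be the random path of Lemma \ref{L-dual}, and write $P(t),d(t),\pi(t),q(t)$ for the values along it. Fix a calibrated path, and let $\Psi,H$ be the functions of Lemma \ref{L-incr} for this trajectory and $h=G$. For measurable $\beta$ with $|\beta|\le1$, let $z_\beta$ be the solution with the control $P+\beta d$ and $z_\beta(0)=z(0)$.

If $\beta$ has compact support, then $z_\beta(T)-z(T)\to0$. By \eqref{dual} and calibration, the left side of \eqref{incr} is at least $\zeta(z(T))-\zeta(z_\beta(T))$. Letting $T\to\infty$ gives
\[
\int_0^\infty\beta(t)\,H(t,d(t),z_\beta(t))\,dt\ge0 .
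\]
Replace $\beta$ by its small multiples of either sign. The first order term shows that $H(t,d(t),z(t))=0$ almost everywhere. On each interval $[i,i+1)$, $i=0,1,\dots$, let $\Xi(t)$ be the fundamental matrix of $\xi'=D_z\bar g(P(t),z(t))\xi$ that equals the identity at $t=i$, and put
\[
b(t)=\Xi(t)^{-1}\bar g(d(t),z(t)),\qquad c(t)=\Xi(t)^T\nabla_xH(t,d(t),z(t)).
\]
The second order term shows that the form $Q$ of Lemma \ref{L-key}, built from $b,c$ on $[i,i+1]$, is nonnegative. The bound on $b$ depends only on the system, and the bound on $c$ only on the system and $G$.

\emph{Step 2: windows and slabs.} Call the intervals $[l\tau,(l+1)\tau]$, $l=0,1,\dots$, \emph{windows}. Each lies in one of the unit intervals. A window $I$ is \emph{good} if $\int_Iq\,dt\ge\delta\tau/2$. By stationarity, the continuity of $\varphi$, and $q\le1$,
\[
\delta\tau\le\mathsf E\int_I\varphi(z(t))\,q(t)\,dt\le\frac{\delta\tau}2+\tau\,\mathsf P(I\text{ is good})+o(\tau).
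\]
So, for small $\tau$, each window is good with probability at least $\delta/4$.

Let $n'=2n+1$, $w=\delta\tau/(8n')$ and $K=\lceil8n'\max|g|/\delta\rceil+2$. Divide $\R^n$ into the slabs $\{jw\le\ell^Tz<(j+1)w\}$, $j\in\mathbb Z$. In one window the path meets at most $K$ consecutive slabs. Let $I^j$ be the part of $I$ spent in slab $j$. Then
\[
\int_{I^j}q\,dt\le\int_{I^j}\ell^Tz'\,dt\le w,
\]
because the middle integral is the increment over $I$ of $\ell^Tz$ truncated to $[jw,(j+1)w]$. In a good window, at least $2n'$ slabs therefore satisfy
\begin{equation}\label{mass}
\int_{I^j}\pi\,dt\ge\int_{I^j}q\,dt\ge\frac{\delta\tau}{4K}.
\end{equation}
Indeed, otherwise $\int_Iq\,dt<2n'w+\delta\tau/4=\delta\tau/2$.

Select $n'$ of these slabs whose indices have the same parity. Since $n'>2n$, some nontrivial linear combination $\beta_I$ of the indicators of the selected sets $I^j$ satisfies
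\begin{equation}\label{moments}
\int_I\beta_Ib\,dt=0,\qquad\int_I\beta_Ic\,dt=0 .
\end{equation}
Normalize it so that $|\beta_I|\le1$ and $\beta_I=-1$ on one selected set $I^{j(I)}$. Call the residue of $j(I)$ modulo $K+2$ the \emph{class} of $I$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For each residue $\varrho$ put
\[
\psi_\varrho(z)=\sum_{j\equiv\varrho}\chi(\ell^Tz/w-j)\in[0,1].
\]
If $I$ has class $\varrho$, then $\psi_\varrho$ equals $1$ on slab $j(I)$ and $0$ on the other selected slabs. By \eqref{mass},
\begin{equation}\label{gain}
\int_I\beta_I(t)\,\pi(t)\,\psi_\varrho(z(t))\,dt\le-\frac{\delta\tau}{4K}.
\end{equation}

\emph{Step 3: the price of the variation.} Fix $\varrho$ and $\vartheta\in(0,1]$. Let $\beta=\vartheta\beta_I$ on the good windows $I$ of class $\varrho$, and $\beta=0$ elsewhere. We claim that
\begin{equation}\label{dev}
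|z_\beta(t)-z(t)|\le C_0\vartheta\tau\qquad\forall t\ge0,
\end{equation}
with $C_0$ depending only on the system. On $[i,i+1]$, let $\hat z$ be the solution with the control $P+\beta d$ and $\hat z(i)=z(i)$. Then $\eta=\Xi^{-1}(\hat z-z)$ satisfies $\eta'=\beta b+O(|\eta|)$. By \eqref{moments}, the primitive of $\beta b$ is $O(\vartheta\tau)$. Gronwall's inequality gives $\hat z-z=O(\vartheta\tau)$. The $A$-norm of $z_\beta-\hat z$ is nonincreasing and shrinks by a fixed factor over $[i,i+1]$. Summing a geometric series gives \eqref{dev}.

Now put $\eta=\Xi^{-1}(z_\beta-z)$. By \eqref{dev} and Step 1,
\[
\eta'=\beta b+O(\tau),\qquad H(t,d(t),z_\beta(t))=c(t)^T\eta(t)+O(\tau^2).
\]
On a window $I$ with left end $t_I$ we thus have $\eta(t)=\eta(t_I)+\int_{t_I}^t\beta b\,ds+O(\tau^2)$. The contribution of $\eta(t_I)$ vanishes by \eqref{moments}, so
\[
\int_I\beta(t)\,H(t,d(t),z_\beta(t))\,dt=Q(\beta1_I)+O(\tau^3).
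\]
Apply Lemma \ref{L-key} on each unit interval, and use \eqref{incr} and calibration. This gives
\begin{equation}\label{price}
\limsup_{T\to\infty}\frac1T\int_0^T\bar G(P+\beta d,z_\beta)\,dt\le V(G)+C_1\tau^2\log(1/\tau),
\end{equation}
where $C_1$ depends on $G$ but not on the path.

\emph{Step 4: the reward.} By \eqref{dev}, $|\psi_\varrho(z_\beta)-\psi_\varrho(z)|\le C_2\vartheta$, where $C_2=8n'C_0\max|\chi'|/\delta$. Choose $\vartheta$ so small that
\[
2\kappa:=\frac{\vartheta\delta^2}{16K(K+2)}-C_2\vartheta^2>0 .
\]
Both $\vartheta$ and $\kappa$ depend only on $\delta$ and the system. Choose a smooth $\omega(z)$ with $\int(\alpha_\gamma-\omega)^2d\nu\le\kappa^2/4$, and put
\[
h_\varrho(u,y,z)=\big(a(u,y)-\omega(z)\big)\,\psi_\varrho(z).
\]
Since $\bar a(P+\beta d,z)=\alpha_\gamma(z)+\beta\pi$ along the path, \eqref{dev} gives
\[
\bar h_\varrho(P+\beta d,z_\beta)\le|\alpha_\gamma(z)-\omega(z)|+\beta\pi\psi_\varrho(z)+C_2\vartheta^2+O(\tau).
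\]
Fix $r'\in(r,2)$. Apply \eqref{lower} to the cost $G+\tau^{r'}h_\varrho$ and the trajectory $(P+\beta d,z_\beta)$, use \eqref{gain} and \eqref{price}, and average over $\varrho$. The result is
\begin{multline*}
\frac1{K+2}\sum_\varrho V(G+\tau^{r'}h_\varrho)\le V(G)+C_1\tau^2\log(1/\tau)+\tau^{r'}\big(C_2\vartheta^2+O(\tau)\big)\\
+\tau^{r'}\liminf_{T\to\infty}\Big(\frac1T\int_0^T|\alpha_\gamma-\omega|(z(t))\,dt-\frac{\vartheta\delta}{4K(K+2)}\,\Lambda_T\Big),
\end{multline*}
where $T$ runs through the integers and $\Lambda_T$ is the fraction of good windows in $[0,T]$. This holds for almost every path. Only the last term is random, and it does not involve the choices of $\beta_I$, so no measurability of those choices is needed. Take expectations and use Fatou's lemma, $\mathsf E\Lambda_T\ge\delta/4$ and $\int|\alpha_\gamma-\omega|\,d\nu\le\kappa/2$. The right side is then at most
\[
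V(G)+C_1\tau^2\log(1/\tau)+\tau^{r'}\big(-\tfrac32\kappa+O(\tau)\big).
\]
As $r'<2$, for every small $\tau$ there is a $\varrho$ such that $G_\tau=G+\tau^{r'}h_\varrho$ satisfies
\begin{equation}\label{drop}
V(G_\tau)\le V(G)-\kappa\tau^{r'} .
\end{equation}
Moreover, $\|G_\tau-G\|_r=O(\tau^{r'-r})\to0$.

\emph{Step 5: conclusion.} Let $\gamma_\tau$ be optimal for $G_\tau$, with slow marginal $\nu_\tau$. Since $\int G\,d\gamma_\tau\ge V(G)$, inequality \eqref{drop} gives $\int h_\varrho\,d\gamma_\tau\le-\kappa$. Hence $\int(\alpha_{\gamma_\tau}-\omega)^2d\nu_\tau\ge\kappa^2$. The uniqueness of $\gamma$ implies $\gamma_\tau\to\gamma$. Applying \eqref{energy} to $\gamma_\tau$ and to $\gamma$, we get
\[
\liminf_{\tau\to0}\mathcal J(\gamma_\tau)\ge\int(2a\omega-\omega^2)\,d\gamma+\kappa^2\ge\mathcal J(\gamma)+\tfrac34\kappa^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-motion}]
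Let $\mathcal B=\mathcal B(a,\ell,\varphi,\delta)$ be the set of $G\in\cC^r$ that have an optimal solution with $\mathcal I(\gamma)\ge\delta$. Let $J(G)$ be the minimum of $\mathcal J$ over the optimal solutions for $G$. By Lemma \ref{L-semi}, $\mathcal B$ is closed and $J:\cC^r\to[0,1]$ is lower semicontinuous.

Suppose that $\mathcal B$ contains a nonempty open set $O$. The set $\{G\in O:J(G)>\sup_OJ-\kappa^2/2\}$ is open and nonempty. By Lemma \ref{L-Mane} it contains a smooth $G$ with a unique optimal solution. For small $\tau$, Lemma \ref{L-jump} gives $G_\tau\in O$ with $J(G_\tau)>\sup_OJ$, which is impossible. So $\mathcal B$ is nowhere dense.

Let $a$ run through a sequence of smooth functions dense in the unit ball of $C(U\times Y)$, and let $\varphi$ run through a dense sequence in $C(Z;[0,1])$. Let $\ell$ run through the coordinate vectors and their negatives, and let $\delta=1,\frac12,\frac13,\dots$. A generic $G$ lies in none of the sets $\mathcal B$. Each of its optimal solutions then has $\int\varphi q\,d\nu\le0$ for all these $a,\ell,\varphi$. Hence, for $\nu$-almost all $z$, $q(\mu(z),z)\le0$ for all $a$ and $\ell$.

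At such a point, suppose that $\tilde g(\mu(z),z)\ne0$. Then $\ell^T\tilde g(\mu(z),z)>0$ for some $\ell$, and so $\pi(\mu(z),z)=0$ for all $a$. Consequently $\mu(z)\pm\sigma\in W(z)$ only for $\sigma=0$, that is, $\mu(z)$ is a phase.
\end{proof}

\end{document}
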